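\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hP}{\hat P}
\newcommand{\hPi}{\hat\Pi}
\newcommand{\Ps}{P^\star}

\title{On the Tightness Threshold of Semidefinite Relaxation for\\ Heteroscedastic Probabilistic PCA of Proportional Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

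\begin{abstract}
Maximum-likelihood estimation in heteroscedastic probabilistic principal component analysis is a non-convex problem on the Stiefel manifold. It is usually attacked by the generalized power method (GPM) or by the semidefinite relaxation of Gilman, Burer, and Balzano. We show that this relaxation becomes tight at sample size $n=d^{3/2+o(1)}$ when the rank is a fixed fraction of the dimension $d$. The model is Gaussian with known signal strengths and noise variances. It has a fixed number, at least two, of noise groups of comparable size, and the signal strengths are of order one with spacings of order $1/d$. For $n\ge d^{3/2}\log^{C_0}d$, with high probability, the relaxation is tight, the likelihood has no spurious local maximizer, and randomly initialized GPM with a large enough stepsize parameter converges to the global maximizer. This holds although neighboring components cannot be told apart when $n=o(d^2)$. For $d\log^{C_0}d\le n\le d^{3/2-\varepsilon}$, with high probability, the relaxation is not tight, whereas it is always tight for homoscedastic data. The proof attaches $K$ real numbers to each critical point, where $K$ is the rank. These numbers repel like the eigenvalues of a real random matrix, and their smallest gap decides tightness.
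\end{abstract}

\section{Introduction}
Principal component analysis (PCA) is the maximum-likelihood method for a Gaussian factor model in which all samples are equally noisy \cite{TB}. When the samples come from sources of different quality, one uses heteroscedastic probabilistic PCA (HPPCA) instead \cite{HGBF}. Even if the signal strengths and noise variances are known, an eigendecomposition no longer gives the maximum-likelihood estimate (MLE). One must maximize $\sum_{k=1}^K x_k^\top M_kx_k$ over orthonormal vectors $x_1,\dots,x_K\in\R^d$, where the matrices $M_k$ are built from the $n$ samples and do not commute.

\paragraph{Related works}
The problem has been approached through first-order methods and through convex relaxation. The generalized power method (GPM) for such objectives goes back to \cite{BMTZ}. Wang, Jiang, Liu, and So \cite{WJLS} split the objective into a population part and a residual part. They proved that a well-initialized GPM approaches the ground truth geometrically, up to an error set by the residual, and they asked about random initialization and convergence to the MLE itself. Wang, Chen, Jiang, and Balzano \cite{WCJB} proved that every critical point is a global maximizer or a strict saddle once the residual is small relative to the curvature of the population part. Gilman, Burer, and Balzano \cite{GBB} introduced a semidefinite relaxation (SDR), whose dual is used in \cite{WJLS} to certify the output of GPM. They proved by continuity that it is tight for sufficiently large $n$, without quantifying the required neighborhood. The exactness theorem of \cite{TKLL} for Stiefel problems needs a dominant linear term, which HPPCA does not have. On the statistical side, sharp results for fixed rank are given in \cite{BR,HYFB}.

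The guarantees in \cite{GBB,WCJB,WJLS} treat the problem as a perturbation of a commuting one, whose solution is close to the MLE column by column. The tightness proofs for phase synchronization \cite{BBS,ZB} likewise work where the MLE is close to the planted signal. Suppose, however, that $K$ is proportional to $d$ and that the signal strengths fill an interval. The population curvature is then as small as $d^{-2}$, and for $n=o(d^2)$ no method can tell neighboring components apart. This raises the following question: how many samples are needed for the SDR to be tight, and for GPM to find the MLE, when the individual components cannot be recovered?

\paragraph{Our contributions}
We determine the exponent of the tightness threshold. Assume a fixed number $L\ge2$ of noise groups of comparable size, $K/d$ bounded away from $0$ and $1$, and signal strengths of order one with spacings of order $1/d$. The following statements hold with probability tending to one, where $C_0$ is an absolute constant and $\varepsilon>0$ is fixed.
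\begin{itemize}
\item If $n\ge d^{3/2}\log^{C_0}d$, then the SDR is tight and the MLE is the only local maximizer, up to column signs. Randomly initialized GPM with a large enough stepsize parameter converges to it (Theorem~\ref{thm:tight}).
\item If $d\log^{C_0}d\le n\le d^{3/2-\varepsilon}$, then the SDR is not tight (Theorem~\ref{thm:loose}).
\end{itemize}
Estimation needs far fewer samples than this certificate. For every rank and every spacing of bounded signal strengths, all local maximizers estimate the signal covariance to within $O(\sqrt{d/n})$ in operator norm (Theorem~\ref{thm:est}).

We start by recentering the population-residual decomposition of \cite{WJLS} at a critical point. The population part is then described by $K$ numbers $b_1,\dots,b_K$, which we call \emph{levels}. Roughly speaking, the SDR is tight when all gaps between consecutive levels exceed $d/n$ times the mean gap. The Kac--Rice formula shows that the levels have a log-concave conditional law that resembles a log-gas. As for the Gaussian orthogonal ensemble \cite{FTW}, one then expects the smallest gap to be $K^{-1/2}$ times the mean gap. The two scales meet at $n=d^{3/2}$. The levels are the eigenvalues of a matrix that depends on the unknown maximizer, so existing gap estimates do not apply, and we prove the ones we need.

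\section{Preliminaries and Recentered Decomposition}
In this section, we fix the model and the assumptions. We then rewrite the objective around an arbitrary feasible point.

\subsection{Heteroscedastic probabilistic PCA}
Let $K<d$, $\St(d,K)=\{X\in\R^{d\times K}:X^\top X=I\}$, and $\Lambda=\diag(\lambda_1,\dots,\lambda_K)$ with $\lambda_1>\dots>\lambda_K>0$. For an unknown $Q\in\St(d,K)$, put $\Ps=Q\Lambda Q^\top$. We observe independent samples
\[
y_{l,i}\sim\mathcal N(0,\Ps+v_lI),\qquad l\le L,\ i\le n_l,
\]
where $\Lambda$ and $v_1>\dots>v_L>0$ are known. Set $\lambda_k=0$ for $K<k\le d$, and write
\begin{gather*}
n=\sum_ln_l,\qquad p_l=\frac{n_l}n,\qquad \sigma=\sqrt{\frac dn},\qquad S_l=\frac1n\sum_iy_{l,i}y_{l,i}^\top,\qquad E_l=S_l-p_l(\Ps+v_lI),\\
r_l(x)=\frac1{x+v_l},\qquad w_l(x)=\frac1{v_l}-r_l(x),\qquad a(x)=\sum_lp_lw_l(x),\qquad a_k=a(\lambda_k).
\end{gather*}
As in \cite{GBB,WJLS}, the MLE solves
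\begin{equation}\label{eq:mle}
\max_{X\in\St(d,K)}\ f(X)=\sum_{k=1}^Kx_k^\top M_kx_k,\qquad M_k=\sum_lw_l(\lambda_k)(S_l-p_lv_lI).
\end{equation}
Note that $M_k=0$ for $k>K$. We identify $X$, up to column signs, with $P=X\Lambda X^\top$, and regard $f$ as a function on the set $\cO$ of such matrices. We always complete the columns of $X$ to an orthonormal basis $x_1,\dots,x_d$.

Fix $\kappa\in(0,1/2)$. We use the following assumptions.
\begin{enumerate}
\item[(A1)] $L$ and $v_1,\dots,v_L$ are fixed, $p_l\ge\kappa$ and $n_l>d$ for all $l$, and $\lambda_1\le1/\kappa$.
\item[(A2)] $\kappa d\le K\le(1-\kappa)d$, $\lambda_K\ge\kappa$, and $\kappa/d\le\lambda_k-\lambda_{k+1}\le1/(\kappa d)$ for $k<K$.
\end{enumerate}
Assumption (A1) is in force throughout. The positive constants $c,C$ depend only on $\kappa$ and the variances, and may change from line to line. ``With high probability'' means with probability tending to one as $d\to\infty$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. Observe that $c\le a'\le C$ on $[0,1/\kappa]$.

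\begin{fact}\label{fact}
{\rm(a)} If $\Pi$ is a fixed orthogonal projection of rank $k$ and $0<u\le n$, then $\|\Pi E_l\Pi\|\le C\sqrt{(k+u)/n}$ with probability at least $1-2e^{-u}$.

{\rm(b)} If $\phi$ is smooth on $[0,1/\kappa]^2$, then $\|(\phi(\lambda_j,\lambda_k)E_{jk})_{jk}\|\le C_\phi\|E\|$ for every matrix $E$. The same holds for every submatrix.
\end{fact}
Part (a) is \cite[Theorem 4.6.1]{V}. For (b), extend $\phi$ to a smooth periodic function and expand it in a Fourier series. Each term multiplies $E$ by two diagonal unitary matrices.

\subsection{Recentered population-residual decomposition}
Fix $\hP\in\cO$ and write all matrices in its eigenbasis $\hat x_1,\dots,\hat x_d$. Put $R_l=r_l(\hP)$ and $D_k=\lambda_kI-\hP$, and define
\begin{equation}\label{eq:B}
\begin{gathered}
B_{jk}=\Ps_{jk}+\frac{\sum_lr_l(\lambda_j)r_l(\lambda_k)(E_l)_{jk}}{\sum_lp_lr_l(\lambda_j)r_l(\lambda_k)},\\
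W_l=S_l-p_l(B+v_lI)=E_l-p_l(B-\Ps),\qquad N_k=\sum_lr_l(\lambda_k)R_lW_lR_l.
\end{gathered}
\end{equation}
The matrix $B$ is chosen so that $\sum_lR_lW_lR_l=0$. A \emph{pair} is a set $\{j,k\}$ of distinct indices, at least one of which is at most $K$.

\begin{lemma}[\textbf{Recentered decomposition}]\label{lem:dec}
There is a matrix $G$ such that $M_k=a_kB+G-D_kN_kD_k$ for all $k\le d$. Hence, for all $P\in\cO$,
\begin{equation}\label{eq:dec}
\cE(P):=f(\hP)-f(P)=\tr\big[B(a(\hP)-a(P))\big]+\sum_{k=1}^d(D_kx_k)^\top N_k(D_kx_k).
\end{equation}
The point $\hP$ is critical if and only if it commutes with $B$. In that case, choose the basis of $\ker\hP$ so that $B=\diag(b_1,\dots,b_d)$ and $b_{K+1}\ge\dots\ge b_d$. The second-order term of $\cE$ at $\hP$ is the quadratic form
\begin{equation}\label{eq:H}
\cH(\xi)=\sum_{\{j,k\}}\beta_{jk}\xi_{jk}^2+\sum_{k=1}^d\xi_k^\top N_k\xi_k,\qquad
\beta_{jk}=\frac{(b_j-b_k)(a_j-a_k)}{(\lambda_j-\lambda_k)^2}.
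\end{equation}
Here the tangent vector $\xi$ is a symmetric matrix supported on pairs, with columns $\xi_k$.
\end{lemma}
\begin{proof}
Since $D_kR_l=(\lambda_k+v_l)R_l-I$, we have
\[
r_l(\lambda_k)D_kR_lW_lR_lD_k=(\lambda_k+v_l)R_lW_lR_l-R_lW_l-W_lR_l+r_l(\lambda_k)W_l.
\]
Sum over $l$ and use $\sum_lR_lW_lR_l=0$. This shows that $D_kN_kD_k+\sum_lw_l(\lambda_k)W_l$ does not depend on $k$. As $M_k=a_kB+\sum_lw_l(\lambda_k)W_l$, the first claim and \eqref{eq:dec} follow. The last sum in \eqref{eq:dec} is of second order, because $D_kx_k=(P-\hP)x_k$. Substituting $x_k=e^\Omega\hat x_k$ with $\Omega$ skew-symmetric and $\xi_{jk}=(\lambda_k-\lambda_j)\Omega_{jk}$ gives the remaining claims.
\end{proof}

We call $b=(b_1,\dots,b_K)$ the \emph{levels} of the critical point, and we view $\cH$ as a matrix indexed by pairs. When $L=1$, the levels are shifted sample eigenvalues and $N_k=0$.

Let $\mathcal S(\hP)$ be the linear space of tuples $S=(S_l)_l$ for which $\hP$ is critical, and let $\varphi$ be the Wishart density of $S$. The Riemannian gradient of $f$ at $\hP$ is a surjective linear function of $S$. By orthogonal invariance, its singular values do not depend on $\hP$. The area formula for the projection $(\hP,S)\mapsto S$ thus gives the Kac--Rice identity (cf.\ \cite{AW})
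\begin{equation}\label{eq:KR}
\EE\sum_{\hP\text{ critical}}\psi(\hP,S)=\mathrm{const}\cdot\int_\cO\int_{\mathcal S(\hP)}\psi(\hP,S)\,|\det\cH|\,\varphi(S)\,dS\,d\hP
\end{equation}
for measurable $\psi\ge0$. By Sard's theorem, almost surely all critical points are nondegenerate, and so there are finitely many.

\section{Generalized Power Method and Semidefinite Relaxation}
Put $\mathcal M(X)=[M_1x_1,\dots,M_Kx_K]$. GPM is the iteration
\begin{equation}\tag{GPM}
X^{t+1}=\mathcal P_{\St}\big(\alpha X^t+\mathcal M(X^t)\big),
\end{equation}
where $\mathcal P_\St$ is the polar factor. We draw $X^0$ uniformly from $\St(d,K)$, independently of the data, and take
\[
\alpha>\alpha_0:=\sum_l\|S_l-p_lv_lI\|/v_l.
\]
The next result adapts the stable manifold argument of \cite{LPP}.

\begin{proposition}[\textbf{Limits of GPM}]\label{prop:gpm}
Almost surely, GPM converges to a local maximizer of \eqref{eq:mle}, and the convergence is eventually linear.
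\end{proposition}
\begin{proof}
We have $\|M_k\|\le\alpha_0$ and $\|\mathcal M(X)\|=\|\sum_l(S_l-p_lv_lI)Xw_l(\Lambda)\|\le\alpha_0$. So the update is an analytic map of the connected manifold $\St(d,K)$ to itself. Since $X^{t+1}$ maximizes $\langle\cdot,\alpha X^t+\mathcal M(X^t)\rangle$, we get
\[
f(X^{t+1})-f(X^t)\ge(\alpha-\alpha_0)\|X^{t+1}-X^t\|_F^2.
\]
The set of limit points is therefore connected and consists of critical points, so it is a single point.

At a critical point, $\alpha X+\mathcal M(X)=XA$ with $A\succ0$. The differential $\zeta\mapsto\zeta^+$ of the update is determined by $\langle\zeta',\zeta^+A\rangle=\langle\zeta',\alpha\zeta+\mathcal M(\zeta)\rangle$ for all tangent $\zeta'$. Both bilinear forms are positive definite, and the second minus the first is half the Hessian of $f$. Thus the eigenvalues of the differential are positive. They are all less than one at a nondegenerate local maximizer, and one of them exceeds one at a saddle. The Jacobian of the update is analytic and not identically zero, so preimages of null sets are null. By the stable manifold theorem, the starting points attracted to saddles form a null set.
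\end{proof}

The relaxation of \cite{GBB} is
\begin{equation}\tag{SDR}
\max\Big\{\sum_{k=1}^K\tr(M_kX_k):\ X_k\succeq0,\ \tr X_k=1,\ \sum_{k=1}^KX_k\preceq I\Big\}.
\end{equation}
It is \emph{tight} if its value equals that of \eqref{eq:mle}. For a critical point $\hP$ and numbers $\nu_k$ with $\nu_k=0$ for $k>K$, put
\begin{equation}\label{eq:Z}
z_{jk}=\nu_k-\nu_j-b_j(a_k-a_j),\qquad Z_k=\diag(z_{1k},\dots,z_{dk})+D_kN_kD_k .
\end{equation}
By \eqref{eq:dec}, $\cE(P)=\sum_{k\le d}x_k^\top Z_kx_k$ for every choice of $\nu$.

\begin{lemma}[\textbf{Dual certificate}]\label{lem:cert}
The tuple $(\hat x_k\hat x_k^\top)_{k\le K}$ solves the SDR if and only if there is $\nu$ with $Z_k\succeq0$ for all $k\le d$. It is the only solution if, in addition, $\ker Z_k=\R\hat x_k$ for $k\le K$.
\end{lemma}
\begin{proof}
This is the certificate of \cite{GBB} in our coordinates. The point $X_k=I/d$ is strictly feasible. So optimality is equivalent to the existence of $Y$ and $\nu$ such that $Y+\nu_kI-M_k$ is positive semidefinite and annihilates $\hat x_k$ for all $k\le d$. The indices $k>K$ express the conditions on $Y$ itself. By Lemma~\ref{lem:dec}, the annihilation conditions say that $Y=G+\diag(a_jb_j-\nu_j)$, and then $Y+\nu_kI-M_k=Z_k$. Uniqueness follows from complementary slackness.
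\end{proof}

\section{Theoretical Analysis and Main Results}
We first locate all local maximizers and their levels (Section~\ref{s:basic}). We then condition on everything except the levels and estimate their density (Section~\ref{s:law}). Section~\ref{s:tight} shows that small gaps between levels are absent above the threshold. Section~\ref{s:loose} shows that tightness forces a margin of optimality that is unlikely below the threshold.

\subsection{Basic properties of local maximizers}\label{s:basic}
\begin{theorem}[\textbf{Estimation performance}]\label{thm:est}
Assume only {\rm(A1)}. With probability at least $1-2Le^{-d}$, every local maximizer $\hP$ satisfies
\begin{equation}\label{eq:coarse}
\max_l\|E_l\|\le C\sigma,\qquad\|\hP-\Ps\|\le C\sigma,\qquad\max_{j\le d}|b_j-\lambda_j|\le C\sigma.
\end{equation}
The last two bounds follow deterministically from the first.
\end{theorem}
\begin{proof}
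Fact~\ref{fact} gives the first bound, and then $\|B-\Ps\|+\|N_k\|\le C\sigma$. The diagonal entries of $\cH$ are nonnegative, so $\beta_{jk}\ge-C\sigma$. Therefore
\begin{equation}\label{eq:sorted}
b_j-b_k\ge-C\sigma(\lambda_j-\lambda_k)\qquad(j<k).
\end{equation}
Thus the numbers $b_j+C\sigma\lambda_j$ are the eigenvalues of $B+C\sigma\hP$ in decreasing order. This matrix is within $O(\sigma)$ of $\Ps$. Weyl's inequality gives $|b_j-\lambda_j|\le C\sigma$, that is, $\|B-\hP\|\le C\sigma$.
\end{proof}

From now on we also assume (A2), that $d$ is large, and that $n\ge d\log^{C_0}d$ for a sufficiently large absolute constant $C_0$. Define
\[
\eta=(\sigma^2+n^{-1/2})\log^9n,\qquad\rho=\eta\log n .
\]
If $n\le d^2\log^{20}d$, then $\eta\le\sigma^2\log^{20}n$. In this range, our choice of $C_0$ makes $\sigma$ smaller than each negative power of $\log n$ that occurs below.

Let $\Pi_H(x,R)$ be the spectral projection of a symmetric matrix $H$ for $[x-R,x+R]$. The center $x$ always ranges over $\lambda_1,\dots,\lambda_K$. The next lemma improves the error $\sigma$ to nearly $\sigma^2$.

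\begin{lemma}[\textbf{Localization}]\label{lem:loc}
With high probability, every local maximizer satisfies
\begin{equation}\label{eq:fine}
\max_{j\le K}|b_j-\lambda_j|\le\eta,\qquad\|\Pi_{\hP}(x,R)E_l\Pi_{\hP}(x,R)\|\le\sqrt{\eta R}\quad\text{for all $l$, $x$, and $R\ge\eta$.}
\end{equation}
\end{lemma}
\begin{proof}
Put $\eta_0=\eta/\log^8n$. Call $E$ \emph{$(A,r)$-local for $H$} if $\|\Pi_H(x,R)E\Pi_H(x,R)\|\le A\sqrt{\eta_0R}$ for all $x$ and all $R\ge r$. Suppose that this holds with $\|H\|\le C$ and $r\ge\eta_0$. Splitting the spectrum into $O(\log n)$ dyadic shells around $x$ gives
\begin{equation}\label{eq:weighted}
\big\||H-x-iy|^{-1/2}E\,|H-x-iy|^{-1/2}\big\|\le CA\sqrt{\eta_0/y}\,\log n\qquad(y\ge r).
\end{equation}
By Fact~\ref{fact}(a) and a union bound over at most $d^2$ projections, with high probability every $E_l$ is $(C,\eta_0)$-local for $\Ps$. We assume this and \eqref{eq:coarse}.

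We prove the following by downward induction over $r=2^i\eta$: each $E_l$ is $(\log^2n,r)$-local for $\hP$, and $|b_j-\lambda_j|\le r$ for $j\le K$. For $r\ge\kappa/8$ this follows from \eqref{eq:coarse}. Assume it for some $r\in[2\eta,\kappa/4]$. By Fact~\ref{fact}(b), $F=B-\Ps$ is $(C\log^2n,r)$-local for $\hP$, and hence for $B$. So \eqref{eq:weighted} holds for $(H,E)=(B,F)$ with right-hand side
\[
\epsilon(y)=C\sqrt{\eta_0/y}\,\log^3n\le C/\log n.
\]

Take $x=\lambda_j$. Then $\pm F\preceq\epsilon(r)(|B-x|+r)$. By monotonicity of eigenvalues, the $j$-th largest eigenvalue of $B$ is within $2\epsilon(r)r$ of $\lambda_j$. Moreover, \eqref{eq:sorted} and the induction hypothesis give $b_i-b_k\ge-C\sigma r$ for all $i<k$. So this eigenvalue is within $C\sigma r$ of $b_j$, and $|b_j-\lambda_j|\le r/2$.

Now let $u$ be a unit vector in the range of $\Pi_{\hP}(x,r)$, which is invariant under $B$. For $z=x+iy$ with $y\ge r$, expand $(B-F-z)^{-1}$ in powers of $F$. The linear term only involves the compression of $F$ to this range. Hence
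\[
\big|u^\top\big[(\Ps-z)^{-1}-(B-z)^{-1}\big]u\big|\le\frac{C\sqrt{\eta_0r}\,\log^2n}{y^2}+\frac{2\epsilon(y)^2}y .
\]
For bounded real $t$, we have $\int_r^n(1-y\operatorname{Im}\frac1{t-iy})\,dy=\frac\pi2|t|+O(r)$. Therefore
\[
u^\top|\Ps-x|u\le u^\top|B-x|u+C\big(r+\sqrt{\eta_0r}\,\log^3n+\eta_0\log^7n\big)\le Cr .
\]
Applying \eqref{eq:weighted} to $(\Ps,E_l)$ with $y=r$ gives $|u^\top E_lu|\le C\sqrt{\eta_0r}\log n\le\sqrt{\eta_0r/2}\,\log^2n$. This proves the claim for $r/2$.
\end{proof}

\subsection{The conditional law of the levels}\label{s:law}
Adding $p_l\sum_{j\le K}t_j\hat x_j\hat x_j^\top$ to every $S_l$ moves $b$ to $b+t$. It keeps $\hP$ critical, and it leaves all $W_l$, all $N_k$, and $b_{K+1},\dots,b_d$ unchanged. These translations partition $\mathcal S(\hP)$ into $K$-dimensional \emph{fibers} with coordinates $b$. Call a fiber \emph{good} if it contains a point that satisfies \eqref{eq:coarse} and \eqref{eq:fine}. Let $\cB(r)=\{b\in\R^K:\max_j|b_j-\lambda_j|\le r\}$. On a good fiber, define the unnormalized density
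\[
\pi(b)=\det\cH(b)\,e^{-U(b)}\,1\{\cH(b)\succ0,\ b\in\cB(\rho)\},
\]
where
\[
U=\frac12\sum_l\Big(n\tr\big[(\Ps+v_lI)^{-1}S_l\big]-(n_l-d-1)\log\det S_l\Big).
\]
We also write $\pi$ for the associated measure. It is log-concave, since $\cH$ is affine in $b$ and $U$ is convex. By \eqref{eq:KR} and Fubini's theorem, an inequality $\pi(\mathcal A)\le\delta\,\pi(\mathcal A')$ on all good fibers gives the same inequality between the expected numbers of critical points of the two kinds. We will use it as follows:
\begin{equation}\label{eq:count}
\parbox{0.84\textwidth}{if $\hP$ is the unique global maximizer whenever $b\in\mathcal A'$, then the expected number of local maximizers on good fibers with $b\in\mathcal A\cap\cB(\rho)$ is at most $\delta$.}
\end{equation}

Define the \emph{slopes} and the Vandermonde product by
\[
g_j=\frac{b_j-b_{j+1}}{\lambda_j-\lambda_{j+1}}\quad(j<K),\qquad\cV(b)=\prod_{j<k\le K}(b_j-b_k).
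\]
Call $j$ and $k$ \emph{near} if $j,k\le K$ and $|\lambda_j-\lambda_k|\le C_1\rho$, where $C_1$ is a large constant. All other pairs are \emph{far}. On $\cB(\rho)$, far pairs satisfy $c\le\beta_{jk}\le C$. On a good fiber, Fact~\ref{fact}(b) shows that
\begin{equation}\label{eq:N}
\|N_k\|\le C\sigma,\quad\text{and the compression of $N_k$ to the indices near $k$ has norm at most $\rho$.}
\end{equation}
So $\cH-\diag(\beta)$ has norm $O(\sigma)$, and its block on the near pairs has norm $O(\rho)$.

\begin{lemma}[\textbf{Estimates on a fiber}]\label{lem:fiber}
There is a constant $C_2$ such that the following hold on a good fiber for $b\in\cB(\rho)$.

{\rm(a)} If $\cH\succeq0$, then $\min_jg_j\ge-C_2\rho$.

{\rm(b)} If $\min_jg_j\ge C_2\rho$, then $\hP$ gives the unique solution of the SDR, and $\cE(P)\ge c\rho\|P-\hP\|_F^2$ on $\cO$.

{\rm(c)} If $\min_jg_j\ge C_2\rho$, then $\cH\succeq\frac12\diag(\beta)$, and the differentials in $b$ satisfy
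\[
\mathrm d\log\det\cH-\mathrm d\log\cV=\sum_{\{j,k\}}\epsilon_{jk}\,\mathrm d\log\beta_{jk},\qquad|\epsilon_{jk}|\le\begin{cases}C\rho/\beta_{jk}&\text{for near pairs,}\\2&\text{for far pairs.}\end{cases}
\]
The far pairs contribute $O(d\log d)$ to each partial derivative.

{\rm(d)} If $n\le d^2\log^{20}d$, then $\partial_jU=n\theta_j(b_j-\lambda_j)+O(n\eta)$ with $\theta_j=a'(\lambda_j)/2$, and $\partial_j^2U\le Cn$.
\end{lemma}
\begin{proof}
Part (a) follows from the diagonal entries of $\cH$.

For (b), take $\nu_K=a_Kb_K/2$ and $\nu_k-\nu_{k+1}=(a_k-a_{k+1})(b_k+b_{k+1})/2$ for $k<K$. For $j,k\le K$, this gives $z_{jk}=\int_{a_j}^{a_k}(\tilde b(u)-b_j)\,du$, where $\tilde b$ is piecewise linear with $\tilde b(a_i)=b_i$. Hence $z_{jk}\ge cC_2\rho(\lambda_j-\lambda_k)^2$. Replacing $b$ by $\lambda=(\lambda_1,\dots,\lambda_K)$ changes $z_{jk}$ by at most $C\rho|\lambda_j-\lambda_k|$. So $z_{jk}\ge c(\lambda_j-\lambda_k)^2$ for far $j,k\le K$. If exactly one index exceeds $K$, then $z_{jk}\ge a_Kb_K/2-C\sigma\ge c$. Split $D_kx=u'+u''$, where $u'$ is supported on the indices near $k$. By \eqref{eq:N} and $\sigma^2\le\rho$,
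\[
x^\top Z_kx\ge(cC_2-1)\rho\|u'\|^2-C\sigma\|u'\|\|u''\|+(c-C\sigma)\|u''\|^2\ge c\rho\|D_kx\|^2
\]
when $C_2$ is large. Lemma~\ref{lem:cert} and the identity $\sum_k\|D_kx_k\|^2=\|P-\hP\|_F^2$ give (b).

The same splitting gives $\cH\succeq\frac12\diag(\beta)$. Hence $\epsilon_{jk}=\beta_{jk}(\cH^{-1})_{jk,jk}-1\{j,k\le K\}$ has modulus at most $2$. The off-diagonal part of the row of $\cH$ at a near pair has norm $O(\rho)$ on near pairs and $O(\sigma)$ on far pairs. Taking the Schur complement gives
\[
1/(\cH^{-1})_{jk,jk}=\beta_{jk}+O(\rho+\rho^2/\rho+\sigma^2)=\beta_{jk}+O(\rho).
\]
For far pairs, $|b_j-b_k|\ge c|\lambda_j-\lambda_k|$. This proves (c).

For (d), put $\Sigma_l=\Ps+v_lI$. Throughout $\cB(\rho)$ we have $\|E_l\|\le C\sigma$ and $(E_l)_{jj}=p_l(b_j-\lambda_j)+O(\eta)$. Since $\Sigma_l^{-1}=R_l+O(\sigma)$,
\[
\partial_jU=\frac12\sum_l\big[n_l\Sigma_l^{-1}-(n_l-d-1)(\Sigma_l+E_l/p_l)^{-1}\big]_{jj}=\frac n2\sum_lr_l(\lambda_j)^2(E_l)_{jj}+O(d).
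\]
This gives the first estimate, and differentiating the middle expression gives the second.
\end{proof}

\subsection{Tightness and convergence of GPM above the threshold}\label{s:tight}
\begin{theorem}[\textbf{Tightness and global convergence}]\label{thm:tight}
Assume {\rm(A1)}, {\rm(A2)}, and $n\ge d^{3/2}\log^{C_0}d$. With high probability, the following hold.

{\rm(a)} Problem \eqref{eq:mle} has exactly one local maximizer $\hat X$, up to column signs.

{\rm(b)} The tuple $(\hat x_k\hat x_k^\top)_{k\le K}$ is the unique solution of the SDR.

{\rm(c)} GPM with $\alpha>\alpha_0$ and a uniformly random starting point converges to $\hat X$, up to column signs.
\end{theorem}

The proof has two parts. We first establish repulsion for a log-gas in a rough potential, and then transfer it to $\pi$. Assume for now that $n\le d^2\log^{20}d$, and put
\[
h=\frac1{n\rho\log n},\qquad q=\lceil\log^2n\rceil,\qquad s=\rho\log^7n.
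\]
Note that $\log^{-22}n\le dh\le1$. Let $\chi_j(t)=n\theta_jt^2/2$ for $|t|\le\rho$, continued by its tangent lines outside this interval. The one-particle argument in the next proof is in the spirit of Ameur's separation estimates for Coulomb gases \cite{A}.

\begin{proposition}[\textbf{Repulsion and confinement}]\label{prop:gas}
Let $V$ be a symmetric measurable function on $\R^K$. Suppose that moving one coordinate by $y$ changes $V$ by at most $1+Cn\eta|y|$. Let $\tilde\pi$ be the probability measure on $b_1>\dots>b_K$ with density proportional to
\[
\cV(b)\exp\Big(-V(b)-\sum_j\chi_j(b_j-\lambda_j)\Big).
\]
For $\epsilon\le h$, with $\tilde\pi$-probability at least $1-Cd(\epsilon/h)^2-o(1)$,
\[
\min_j(b_j-b_{j+q})\ge h,\qquad\min_j(b_j-b_{j+1})\ge\epsilon,\qquad b\in\cB(\rho).
\]
\end{proposition}
\begin{proof}
\emph{Repulsion.} Label the points at random and condition on all but one of them, say on $x_2,\dots,x_K$. The remaining point $x$ has density $|p(x)|e^{-W(x)}$, where $p(x)=\prod_k(x-x_k)$. Sorting is a contraction in $\ell^1$, so $|W(x)-W(y)|\le1+Cn\rho|x-y|$.

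Let $\Phi(u)=h/(u^2+h^2)$. Since $p$ has only real zeros, the Poisson formula gives
\[
\int\Phi(y-x)\log\frac{|p(y)|}{|p(x+ih)|}\,dy=0.
\]
The logarithm is at most $K\log(1+|y-x|/h)$. Hence the integral over $|y-x|\le n^2h$ is at least $-1$. Over the same range, $\int\Phi(y-x)|W(y)-W(x)|\,dy\le C$ by the choice of $h$. Jensen's inequality on this range gives
\begin{equation}\label{eq:poisson}
|p(x+ih)|e^{-W(x)}\le C\int\Phi(y-x)|p(y)|e^{-W(y)}\,dy.
\end{equation}
Integrating in $x$, we obtain
\begin{equation}\label{eq:moment}
\EE\prod_k\Big(1+\frac{h^2}{(x-x_k)^2}\Big)^{1/2}\le C.
\end{equation}
So the probability that $q$ other points lie within $h$ of $x$ is at most $C2^{-q/2}=o(1/K)$. Next, $|p(x)|\le|x-x_k|\,|p(x+ih)|/h$. Integrating this bound over $|x-x_k|\le\epsilon$ and using \eqref{eq:poisson} gives
\[
\Pr\big(\min_k|x-x_k|\le\epsilon\big)\le\frac{C\epsilon^2}{h^2}\,\EE\sum_k\frac{h^2}{(x-x_k)^2+h^2}\le\frac{C\epsilon^2}{h^2}.
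\]
The last step uses $u/(1+u)\le\log(1+u)$ and \eqref{eq:moment}. A union bound proves the first two claims.

\emph{Confinement.} Put $t_j=b_j-\lambda_j$ and $u=\rho/\log^2n$. Suppose that $\max_jt_j>\rho$. For $R\le\rho$, the count $\#\{j:t_j>R\}$ lies in $[1,K]$. It cannot halve at each of the $c\log^2n$ steps of length $3u$ that fit in $[\rho/2,\rho]$. In the first third of a step where it does not halve, choose $R\in n^{-3}\mathbb Z$ such that no $t_j$ lies in $(R,R+n^{-3}]$. The nonempty set $J=\{j:t_j>R\}$ then satisfies
\begin{equation}\label{eq:J}
t_j>R+n^{-3}\ \ (j\in J),\qquad t_j\le R\ \ (j\notin J),\qquad\sum_{j\in J}(t_j-R-n^{-3})\ge|J|u/2 .
\end{equation}
Fix $R$ and $J$. Take any $\gamma$ with $\gamma_j\in\lambda_j+R+[0,n^{-3}]$ for all $j$. Comparing factor by factor gives $\cV(b)\cV(\gamma)\le\cV(b\wedge\gamma)\cV(b\vee\gamma)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Also, $\log\cV$ is concave and $|\partial_j\log\cV(\gamma)|\le Cd\log d$. Since $\chi_j'\ge cn\rho$ on $[R,\infty)$ and $n\eta+d\log d=o(n\rho)$, it follows that on \eqref{eq:J},
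\[
\tilde\pi(b)\le\tilde\pi(b\wedge\gamma)\exp\Big(|J|-cn\rho\sum_{j\in J}(t_j-R-n^{-3})\Big).
\]
The vector $b\wedge\gamma$ equals $\gamma$ on $J$ and $b$ elsewhere. Average over $(\gamma_j)_{j\in J}$ and integrate over $b$. This bounds the probability of \eqref{eq:J} by $(Cn^3e^{-cn\rho u})^{|J|}$. As $n\rho u=n\eta^2\ge\log^{18}n$, the sum over $R$ and $J$ is $o(1)$. The case $\min_jt_j<-\rho$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
By Lemmas~\ref{lem:loc} and~\ref{lem:fiber}(b) and Proposition~\ref{prop:gpm}, it suffices to show that, with high probability, every local maximizer has $\min_jg_j\ge C_2\rho$. If $n\ge d^2\log^{20}d$, then $\eta=o(1/d)$ and this follows from \eqref{eq:fine}. Otherwise, fix a good fiber and define the concave function
\[
\Theta(b)=\min\Big\{\min_j\frac{g_j+s}{2s},\ \min_j\frac{b_j-b_{j+q}+h/4}{h/2}\Big\}.
\]
Since $q\rho/d=o(h)$, Lemma~\ref{lem:fiber}(a) shows that $\Theta\ge0$ on the support of $\pi$. On the compact convex set $\mathcal G=\cB(\rho)\cap\{\Theta\ge1\}$, we have $g_j\ge s$ and $b_j-b_{j+q}\ge h/4$. On this set, put
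\[
V=U-\log\det\cH+\log\cV-\sum_j\chi_j(b_j-\lambda_j).
\]

Integrate Lemma~\ref{lem:fiber}(c,d) along a segment from $b$ to $b'$ in $\mathcal G$. The near pairs with $|j-k|\ge q$ contribute at most
\[
C\rho\sum_k\frac{|\lambda_j-\lambda_k|}{(b_j-b_k)^2}\le\frac{C\rho q^2\log d}{dh^2}\le d
\]
to $|\partial_jV|$. A near pair with $|j-k|<q$ contributes at most $C\rho|1/\beta_{jk}(b)-1/\beta_{jk}(b')|\le C\rho/s$ over the whole segment. It contributes nothing if neither of its coordinates moves. Hence
\begin{equation}\label{eq:lip}
|V(b)-V(b')|\le Cn\eta\|b-b'\|_1+\frac{Cq\rho}s\,\#\{j:b_j\ne b_j'\}.
\end{equation}
Take any permutation $\tau$. If $b_j\ne b_j'$, then $b_j$ lies in the closed interval between $b_i$ and $b'_{\tau(i)}$ for some $i$ with $b_i\ne b'_{\tau(i)}$. Such an interval contains at most $q(1+4|b_i-b'_{\tau(i)}|/h)$ coordinates of $b$. Also, $q^2\rho/s=o(1)$ and $q^2\rho/(sh)\le Cn\eta$. So \eqref{eq:lip} implies that $V$ is $1$-Lipschitz on $\mathcal G$ for the pseudometric
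\[
\mathsf d(b,b')=\min_\tau\sum_i\big(Cn\eta|b_i-b'_{\tau(i)}|+1\{b_i\ne b'_{\tau(i)}\}\big).
\]
The extension $x\mapsto\min_{b\in\mathcal G}[V(b)+\mathsf d(x,b)]$ satisfies the hypothesis of Proposition~\ref{prop:gas}, and the resulting measure $\tilde\pi$ is proportional to $\pi$ on $\mathcal G$. Taking $\epsilon=Cs/d$ gives
\[
\pi(\Theta\ge2)\ge(1-\delta)\,\pi(\Theta\ge1)>0,\qquad\delta=Cd\Big(\frac s{dh}\Big)^2+o(1)\le\frac{Cd^3\log^{100}n}{n^2}+o(1).
\]
Thus $\delta=o(1)$, uniformly over good fibers.

It remains to remove the restriction to $\mathcal G$. By Pr\'ekopa's theorem \cite{P}, $\theta\mapsto\pi(\Theta\ge\theta)$ is log-concave. Therefore $\pi(\Theta\ge1)^2\ge\pi(\Theta\ge0)\,\pi(\Theta\ge2)$, and so
\[
\pi(\Theta<1)\le\frac\delta{1-\delta}\,\pi(\Theta\ge1).
\]
When $\Theta\ge1$, the point $\hP$ is the unique global maximizer by Lemma~\ref{lem:fiber}(b). Now \eqref{eq:count} and Lemma~\ref{lem:loc} show that, with high probability, every local maximizer has $\Theta\ge1$.
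\end{proof}

\subsection{Loss of tightness below the threshold}\label{s:loose}
\begin{theorem}[\textbf{Loss of tightness}]\label{thm:loose}
Assume {\rm(A1)}, {\rm(A2)}, and $L\ge2$, and fix $\varepsilon>0$. If $d\log^{C_0}d\le n\le d^{3/2-\varepsilon}$, then with high probability the value of the SDR is strictly larger than that of \eqref{eq:mle}.
\end{theorem}

We assume these hypotheses throughout this subsection. Let $O_{jk}=\hat x_j^\top x_k$. The matrix $(O_{jk}^2)$ is doubly stochastic, so
\[
e(P):=\tr\big[\hP(a(\hP)-a(P))\big]=\sum_{j,k}O_{jk}^2\int_{\lambda_j}^{\lambda_k}(x-\lambda_j)a'(x)\,dx\asymp\|P-\hP\|_F^2 .
\]
Define the \emph{margin} of a critical point by
\[
m(b)=\inf_{P\ne\hP}\cE(P)/e(P).
\]
If $m>0$, then $\hP$ is the unique global maximizer and $\cH\succeq cmI$. By \eqref{eq:dec}, $m$ is concave on each fiber, and $m(b+t\lambda)=m(b)+t$. By the trace rearrangement inequality, adding a nonnegative decreasing vector to $b$ does not decrease $m$. Hence $m$ is $Cd$-Lipschitz in the maximum norm, and
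\begin{equation}\label{eq:infl}
\sum_j|\partial_jm|\le Cd\quad\text{almost everywhere.}
\end{equation}

The proof of Theorem~\ref{thm:loose} has three parts. The first shows that a certified maximizer has a margin of order at least $\sigma^2$. This is the only place where we need $L\ge2$.

\begin{proposition}[\textbf{Tightness forces quadratic growth}]\label{prop:margin}
There is $c_1>0$ such that, with high probability, if the SDR is tight, then every global maximizer has $m(b)\ge c_1\sigma^2$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:coarse}. For $I\subset\R$, let $\hPi_I$, $\Pi_I$, and $\Pi^\star_I$ be the spectral projections of $\hP$, $P$, and $\Ps$. Let $\tau$ be a small constant, and let $I^+$ be the $\tau$-neighborhood of $I$. Partition $[\lambda_K,\lambda_1]$ into intervals $J$ of length between $\tau$ and $2\tau$. Assign the partner $I=[(\lambda_1+\lambda_K)/2,\lambda_1]$ to the two lowest intervals, and the partner $I=\{0\}$ to all others.

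\emph{Step 1.} We claim that, with high probability, for each $J$ with partner $I$,
\begin{equation}\label{eq:inj}
\|\hPi_IN_ku\|\ge c\sigma\|u\|\qquad\text{whenever }\lambda_k\in J\text{ and }u=\hPi_{J^+}u.
\end{equation}
By \eqref{eq:B},
\[
(N_k)_{ij}=\sum_lr_l(\lambda_i)r_l(\lambda_j)\big(r_l(\lambda_k)-\bar r\big)(E_l)_{ij},
\]
where $\bar r$ is the average of the $r_l(\lambda_k)$ with weights proportional to $p_lr_l(\lambda_i)r_l(\lambda_j)$. Since $L\ge2$, the coefficient of $E_L$ is at least $c$. Replace $\lambda_j$ and $\lambda_k$ in the coefficients by the center of $J$. By the Fourier expansion used for Fact~\ref{fact}(b), this changes $\hPi_IN_k\hPi_{J^+}$ by at most $C\tau\sigma$ in norm. The result is $\hPi_I\sum_l\phi_l(\hP)E_l\hPi_{J^+}$, with smooth $\phi_l$ and $\phi_L\ge c$.

Let $I^-=\{0\}$ if $I=\{0\}$, and otherwise let $I^-$ be the upper half of $I$. By the Davis--Kahan theorem, $\Pi^\star_{I^-}\hPi_{I^c}$ and $\Pi^\star_{(J^{++})^c}\hPi_{J^+}$ have norm $O(\sigma/\tau)=o(1)$. Also, $\|\phi_l(\hP)-\phi_l(\Ps)\|=o(1)$. So it suffices to bound
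\[
\Big\|\Pi^\star_{I^-}\sum_l\phi_l(\Ps)E_lu\Big\|
\]
below by $c\sigma$, with $c$ independent of $\tau$, for all unit $u$ in the range of $\Pi^\star_{J^{++}}$. Fix $u$ and condition on the numbers $u^\top y_{l,i}$. The displayed vector is then centered Gaussian in a space of dimension at least $cd$. Its covariance is at least $c/n$ times the identity, except with probability $e^{-cn}$. So its norm is at least $c\sigma$ with probability $1-e^{-cd}$. The range of $\Pi^\star_{J^{++}}$ has dimension at most $C\tau d$, and the operator has norm $O(\sigma)$. For small $\tau$, a net argument proves \eqref{eq:inj}. We now fix $\tau$, and write $\lesssim$ for inequalities up to a constant.

\emph{Step 2.} Let $\nu$ be a certificate for a global maximizer $\hP$. The diagonal entries of $Z_k$ give $z_{jk}\ge-C\sigma(\lambda_j-\lambda_k)^2$. Apply this to adjacent indices in both orders and sum. We find that $\nu_k-\nu_j=\int_{\lambda_j}^{\lambda_k}xa'(x)\,dx+o(1)$ for $j,k\le K$. Put $y=a_Kb_K-\nu_K$. For $j,k\le K<i$, up to errors $o(1)$,
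\[
z_{jk}=\int_{\lambda_j}^{\lambda_k}(x-\lambda_j)a'(x)\,dx,\qquad z_{ji}=y+\int_{\lambda_K}^{\lambda_j}a(x)\,dx,\qquad z_{ik}=\nu_K+\int_{\lambda_K}^{\lambda_k}xa'(x)\,dx.
\]
Both $y$ and $\nu_K$ are at least $-o(1)$, and their sum lies in $[c,C]$. In particular, $0\preceq Z_k\preceq CI$, so that $\sum_k\|Z_kx_k\|^2\lesssim\cE(P)$.

\emph{Step 3.} Take $P$ with $\|P-\hP\|\le C\sigma$, and put
\[
\Delta=P-\hP,\qquad\varrho=\sqrt{\cE(P)}+\sigma^2\|\Delta\|_F,\qquad[A,A']=\|\hPi_A\Pi_{A'}\|_F.
\]
By \eqref{eq:Z},
\begin{equation}\label{eq:row}
(Z_kx_k)_j=z_{jk}O_{jk}+(\lambda_k-\lambda_j)(N_k\Delta x_k)_j .
\end{equation}
Consequently,
\begin{equation}\label{eq:stiff}
[A,A']\lesssim\sqrt{\cE(P)}+\sigma\|\Delta\Pi_{A'}\|_F\qquad\text{if $z_{jk}\ge c$ whenever $\lambda_j\in A$ and $\lambda_k\in A'$.}
\end{equation}
Orthogonality of $O$ gives $[\{0\},(0,\infty)]=[(0,\infty),\{0\}]$. Since $\max(y,\nu_K)\ge c$, \eqref{eq:stiff} applies to one of these two quantities. It also applies to separated sets of positive numbers. Thus
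\begin{equation}\label{eq:sep}
\sigma[A,A']\lesssim\varrho\ \text{ if }\operatorname{dist}(A,A')\ge\tau,\qquad\text{and}\qquad\sigma\|\Delta\Pi_{\{0\}}\|_F\lesssim\varrho .
\end{equation}
Let $J$ have partner $I$. Apply \eqref{eq:inj} to $u=\hPi_{J^+}\Delta x_k$ and use \eqref{eq:row}. This gives
\[
\sigma\|\Delta\Pi_J\|_F\lesssim\sqrt{\cE(P)}+[I,J]+\sigma[(J^+)^c,J]\lesssim[I,J]+\varrho .
\]
The symmetry of $\Delta$ lets us exchange rows and columns:
\[
[I,J]\lesssim\|\hPi_I\Delta\Pi_J\|_F\le\|\Pi_{I^+}\Delta\hPi_{J^+}\|_F+\|\Delta\|\big([I,(I^+)^c]+[(J^+)^c,J]\big)\lesssim[J^+,I^+]+\varrho .
\]
By Step 2 and the choice of partners, \eqref{eq:stiff} applies to $[J^+,I^+]$. Therefore
\[
\sigma\|\Delta\Pi_J\|_F\lesssim\varrho+\sigma\|\Delta\Pi_{I^+}\|_F .
\]
If $I=\{0\}$, the right-hand side is $O(\varrho)$ by \eqref{eq:sep}. The intervals with this partner cover the eigenvalues in the other set $I^+$, so the same bound follows for the two lowest intervals. Summing gives $\sigma\|\Delta\|_F\lesssim\sqrt{\cE(P)}+\sigma^2\|\Delta\|_F$. Hence $\cE(P)\ge c_1\sigma^2e(P)$.

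Finally, move along the fiber to $b-c_1\sigma^2\lambda$. The new data still satisfy $\|E_l\|\le C\sigma$. By the deterministic part of Theorem~\ref{thm:est}, any global maximizer $P$ for the new data has $\|P-\hP\|\le C\sigma$. The new value of $\cE(P)$ is the old value minus $c_1\sigma^2e(P)$, which is nonnegative. So $\hP$ remains a global maximizer, and $m(b)\ge c_1\sigma^2$.
\end{proof}

The second part shows that most gaps are not too small. Put $T=\log^{23}n$, and let $\mathcal D$ be the set of $b$ for which at least $K/100$ slopes are less than $1/T$.

\begin{lemma}[\textbf{Typical gaps}]\label{lem:mode}
On every good fiber, $\pi(\mathcal D\cap\{m>0\})\le e^{-K}\pi(m>0)$.
\end{lemma}
\begin{proof}
We first locate the mode of $\pi$. Let $T_0=\log^{22}n$ and $\mathcal K=\cB(\rho)\cap\{\min_jg_j\ge1/T_0\}$. Since $\rho T_0^2\le1$, Lemma~\ref{lem:fiber}(c,d) shows that on $\mathcal K$,
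\[
\partial_j(\log\det\cH-U)=F_j(b)-n\theta_j(b_j-\lambda_j)+\omega_j(b),\qquad F_j(b)=\sum_{k\le K,\,k\ne j}\frac1{b_j-b_k},
\]
where $\omega$ is continuous and $|\omega_j|\le Cn\eta$. Given $b\in\mathcal K$, let $b'$ be the decreasing vector that maximizes
\[
\log\cV(b')-\frac n2\sum_j\theta_j(b_j'-\lambda_j)^2+\omega(b)^\top b'.
\]
At an index that maximizes $b_j'-\lambda_j$, we have $F_j(b')\le F_j(\lambda)\le Cd\log d$. The symmetric bound holds at a minimizing index. The stationarity equations then give $b'\in\cB(C\eta)$ and $\max_j|F_j(b')|\le Cn\eta$.

Let $A$ have diagonal entries $F_j(b')$ and off-diagonal entries $1/(b_j'-b_k')$. Up to a diagonal similarity, $A$ represents differentiation of polynomials of degree less than $K$ in the Lagrange basis at $b'$. So $A$ is nilpotent. Kahan \cite{K} proved that a $K\times K$ matrix with real spectrum satisfies $\|A-A^*\|\le(\log_2K+0.038)\|A+A^*\|$. Here $A+A^*$ is diagonal. Hence $b_j'-b_{j+1}'\ge c/(n\eta\log d)$, and $b'\in\mathcal K$. By Brouwer's theorem, $b\mapsto b'$ has a fixed point $b^*$. It is a stationary point of $\log\pi$, and $m(b^*)>0$ by Lemma~\ref{lem:fiber}(b).

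For $b$ with $\pi(b)>0$, let $\zeta_i$ be the eigenvalues of $\cH(b^*)^{-1}\cH(b)$. Stationarity of $b^*$ and convexity of $U$ give
\[
\log\pi(b)-\log\pi(b^*)\le-\sum_i(\zeta_i-1-\log\zeta_i).
\]
Let $b\in\mathcal D$. On the span of the pairs $\{j,j+1\}$ with $g_j<1/T$, we have $\cH(b)\preceq(C/T)I$, while $\cH(b^*)\succeq(c/T_0)I$. So at least $K/100$ of the $\zeta_i$ are $O(1/\log n)$, and $\pi(b)\le e^{-4K}\pi(b^*)$. By log-concavity, $\pi((b+b^*)/2)\ge e^{2K}\pi(b)$. The map $b\mapsto(b+b^*)/2$ sends $\{m>0\}$ into itself and has Jacobian $2^{-K}$. The claim follows.
\end{proof}

The third part shows that a margin of order $\sigma^2$ is unlikely, because many levels can each destroy it by moving toward a neighbor. The sum over coordinates plays the role that the total influence plays in sharp threshold arguments; see \cite{KMS}.

\begin{proof}[Proof of Theorem~\ref{thm:loose}]
Fix a good fiber, and put $t=c_1\sigma^2$ and $\mathcal T=(\cB(\eta)\cap\{m\ge t\})\setminus\mathcal D$.

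\emph{Step 1: regular indices.} Write $\ell_j=b_{j-1}-b_{j+1}$. Call $j\in[3,K-2]$ \emph{regular} if
\begin{enumerate}
\item[(i)] in every interval of indices that meets $[j-2,j+1]$, at least half of the slopes are at least $1/T$;
\item[(ii)] $\ell_j\le T/d$;
\item[(iii)] $\Gamma_j:=\sum_{k\le d,\,k\ne j}\min\{1,\ell_j^2/(b_j-b_k)^2\}\le\sqrt{\log n}$.
\end{enumerate}
We show that each $b\in\mathcal T$ has at least $K/2$ regular indices. The intervals that violate (i) have a subcover of multiplicity at most two, so their union has size at most $4K/100$. Thus (i) fails for at most $16K/100$ indices. All slopes are at least $-C_2\rho$ and $\sum_j\ell_j\le C$, so (ii) fails for $o(K)$ indices. The same lower bound on the slopes shows that (i) implies
\begin{equation}\label{eq:reg}
\frac{b_i-b_k}{\lambda_i-\lambda_k}\ge\frac cT\qquad(|i-j|\le1,\ k\ne i).
\end{equation}
So the intervals $[b_{j+1},b_{j-1}]$ of the indices satisfying (i) and (ii) have bounded overlap, and their lengths fall into $O(\log T)$ dyadic classes. Within one class, each $k$ contributes $O(1)$ to $\sum_j\Gamma_j$. The sum of $\Gamma_j$ over these indices is therefore $O(d\log T)$, and (iii) removes only $o(K)$ more.

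\emph{Step 2: a lower bound on the Hessian.} Suppose that $b\in\cB(\rho)$ and $m(b)\ge t/2$. We claim that
\begin{equation}\label{eq:hard}
\sum_{\beta_{jk}\ge\sigma}\beta_{jk}\xi_{jk}^2\le C\,\cH(\xi).
\end{equation}
Write $\xi=\xi'+\xi''$, where $\xi''$ is the part on the pairs with $\beta_{jk}\ge\sigma$. Then $\xi'$ is supported on near pairs. By \eqref{eq:N} and $\rho\le\sigma^{3/2}$, the left-hand side of \eqref{eq:hard} is at most $2\cH(\xi'')$. For the same reasons, the bilinear form satisfies $|\cH(\xi',\xi'')|\le C\sigma\|\xi'\|_F\,\cH(\xi'')^{1/2}$. The margin gives $\sigma^2\|\xi'\|_F^2\le C\cH(\xi)$. Hence
\[
\cH(\xi'')=\cH(\xi,\xi'')-\cH(\xi',\xi'')\le C\,\cH(\xi)^{1/2}\cH(\xi'')^{1/2},
\]
which proves \eqref{eq:hard}.

\emph{Step 3: moving one level.} Let $j$ be regular for $b\in\mathcal T$, and let $b(y)$ be obtained by adding $y$ to $b_j$. The set $\mathcal I=\{y:m(b(y))\ge t/2\}$ is a closed interval containing $0$. On it the diagonal of $\cH$ is positive, so $g_{j-1},g_j\ge-C_2\rho$. Hence $|y|\le2\ell_j$ and $b(y)\in\cB(\rho)$.

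Write $\cH(b(y))=\cH(b)+y\dot\cH$. The matrix $\dot\cH$ is diagonal, with entries $\beta_{jk}/(b_j-b_k)=O(d)$ on the pairs containing $j$ and zeros elsewhere. Let $\mu_i$ be the eigenvalues of $\cH(b)^{-1}\dot\cH$. By \eqref{eq:reg} and \eqref{eq:hard}, the ordered numbers $|\mu_i|$ are dominated by the ordered numbers $C/|b_j-b_k|$. So
\begin{equation}\label{eq:mu}
\sum_i\min\{1,\ell_j^2\mu_i^2\}\le C\sqrt{\log n}.
\end{equation}
By \eqref{eq:reg}, at $b(y)$ every pair containing $j$ has $\beta_{jk}\ge c/T$, except possibly one of the two pairs $\{j,j\pm1\}$. Also, $\|y\dot\cH\|\le CT$. By \eqref{eq:hard}, $\cH(b)\preceq CT^2\cH(b(y))$ on a subspace of codimension one. On the whole space, $\cH(b)\preceq(CT/t)\cH(b(y))$. Thus all factors $1+y\mu_i$ are at least $c/T^2$, except possibly one, which is at least $ct/T$.

Use these bounds for the $O(\sqrt{\log n})$ factors with $\ell_j|\mu_i|>1/4$. For the others, use $\log(1+x)\ge x-x^2$ and \eqref{eq:mu}. By Lemma~\ref{lem:fiber}(d) and $n\ell_j^2\le1$, we get
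\[
\log\frac{\pi(b(y))}{\pi(b)}\ge y\Big(\sum_{\ell_j|\mu_i|\le1/4}\mu_i-\partial_jU(b)\Big)+\log t-C\sqrt{\log n}\,\log T .
\]
The linear term is nonnegative on one side of $0$. On that side of $\mathcal I$, the density is at least $t\,n^{-o(1)}\pi(b)$, and $m$ falls from at least $t$ to $t/2$. Consequently,
\[
\int1\{m(b(y))>0\}\,|\partial_jm(b(y))|\,\pi(b(y))\,dy\ge t^2n^{-o(1)}\pi(b).
\]

\emph{Step 4: summing over the levels.} On any line in direction $j$, the points of $\mathcal T$ at which $j$ is regular occupy length at most $T/d$. Integrating over all such lines gives
\[
\int_{m>0}|\partial_jm|\,d\pi\ge d\,t^2n^{-o(1)}\,\pi(\mathcal T\cap\{j\text{ is regular}\}).
\]
Sum over $j$, and use \eqref{eq:infl} and Step 1. This yields $\pi(\mathcal T)\le n^{o(1)}\pi(m>0)/(Kt^2)$. Together with Lemma~\ref{lem:mode},
\[
\pi\big(\cB(\eta)\cap\{m\ge t\}\big)\le\Big(\frac{n^{2+o(1)}}{d^3}+e^{-K}\Big)\pi(m>0),
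\]
uniformly over good fibers. The factor on the right is $o(1)$. By \eqref{eq:count} and Lemma~\ref{lem:loc}, with high probability no global maximizer has margin at least $t$. Proposition~\ref{prop:margin} completes the proof.
\end{proof}

We add three comments on the main results.
\begin{enumerate}
\item[i)] Exchanging two neighboring columns of $Q$ changes the law of the data by a Kullback--Leibler divergence of $O(n/d^2)$. So for $d^{3/2}\log^{C_0}d\le n=o(d^2)$, GPM finds the MLE and the SDR certifies it, although no estimator recovers the individual columns.
\item[ii)] If $L=1$, then $N_k=0$. The certificate in the proof of Lemma~\ref{lem:fiber}(b) then only needs the levels to be ordered. The loss of tightness is thus caused by heteroscedasticity.
\item[iii)] In the range of Theorem~\ref{thm:loose}, the certificate of \cite{GBB} fails at every feasible point, including the MLE. Its failure does not indicate a poor estimate: by Proposition~\ref{prop:gpm} and Theorem~\ref{thm:est}, the limit of GPM still satisfies $\|\hP-\Ps\|\le C\sqrt{d/n}\to0$.
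\end{enumerate}

\section{Concluding Remarks}
For Gaussian HPPCA of proportional rank with regularly spaced signal strengths, we showed that the SDR becomes tight at $n=d^{3/2+o(1)}$, and that randomly initialized GPM finds the MLE above this threshold. Several questions remain. First, we do not know whether spurious local maximizers exist for $d\ll n\ll d^{3/2}$. If they do not, then GPM finds the MLE with polynomially fewer samples than the SDR needs. Second, our convergence result for GPM gives no bound on the number of iterations. Third, it would be interesting to find the limiting probability of tightness in the critical window. Finally, the exponent $3/2$ comes from the linear level repulsion of real symmetric matrices. The same heuristic suggests $4/3$ for complex data, which we have not proved.

\end{document}
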